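\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ls}{\mathcal{L}_\sigma}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Weighted Quantization with the Gaussian Kernel:\\
Asymptotic Laws Between Mean Shift and Mean Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted quantization under the maximum mean discrepancy (MMD) replaces a distribution by $M$ weighted particles. With a Gaussian kernel, one particle finds a mode and infinitely many reproduce the target. We describe the transition in every fixed dimension $d$. Let the bandwidth $\sigma$ tend to zero with $M\sigma^d\to m\in(0,\infty)$. Assume that the target density is continuous, vanishes at infinity and has no plateaus, and that the weights are nonnegative or have absolute sum at most $M$. We prove that, in the limit, optimal particles fill one superlevel set of the density and leave its complement empty, following a water-filling law. For positive densities, configurations that are optimal only against displacements of a fixed small size fill connected components of superlevel sets, which are Hartigan's density clusters. We then study high accuracy for densities with analytic tails of type $\exp(-|x|^\alpha)$, at fixed bandwidth if $\alpha<2$ and at suitably shrinking bandwidth otherwise. For nonnegative weights we find the sharp asymptotic number of particles and show that they follow a Thomas--Fermi profile. The constant in this formula lies between the best lattice sphere packing density and the Cohn--Elkies bound, so it is explicit in dimensions $1$, $8$ and $24$.
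\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

A quantizer summarizes a probability density $\rho$ on $\RR^d$ by a \emph{rule} $\mu=\sum_{i=1}^M w_i\delta_{y_i}$, with nodes $y_i$ and weights $w_i$. We measure its error by
\begin{equation}\label{eq:mmd}
\MMD(\rho,\mu)^2=\iint \kappa_\sigma(x,y)\dd(\mu-\rho)(x)\dd(\mu-\rho)(y),
\qquad \kappa_\sigma(x,y)=e^{-\pi|x-y|^2/\sigma^2},
\end{equation}
and minimize over both nodes and weights. The weights need not sum to one.

\citet{BSM25} proposed two algorithms for this problem. One is a Wasserstein--Fisher--Rao particle system (WFR-IPS), which keeps the weights positive. The other is a fixed-point iteration called mean shift interacting particles (MSIP). Their work connects two extremes. For $M=1$ the problem is to find a mode of a kernel density estimate, and for $M\to\infty$ it is to reproduce the whole target. At intermediate $M$, their opening experiment shows particles gathering in regions of high density, whereas Lloyd's algorithm spreads over the support.

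For Lloyd's objective, Zador's theorem gives the optimal error and the distribution of optimal nodes. We prove counterparts for \eqref{eq:mmd}, and they explain this observation. Our \textbf{main contributions} are the following.

\begin{itemize}
\item We identify the limit $\sigma\to0$, $M\sigma^d\to m$ (Theorem~\ref{thm:water}). The result covers continuous densities that vanish at infinity and have no plateaus, and weights that are nonnegative or satisfy $\sum_i|w_i|\le M$. The limiting node density is positive exactly on a superlevel set $\{\rho>t\}$. As $m$ grows from $0$ to $\infty$, the level $t$ falls from $\max\rho$ to $0$.

\item In the same regime, with $\rho>0$, we show that rules which are optimal against displacements of any fixed size fill connected components of superlevel sets, each at its own level (Theorem~\ref{thm:local}). Conversely, every finite family of isolated components is a limit of locally optimal fixed points of MSIP (Proposition~\ref{prop:converse}).

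\item For densities with analytic tails of type $\exp(-|x|^\alpha)$, we find the number of nonnegatively weighted nodes needed for error $e^{-\beta}$, up to a factor $1+o(1)$ as $\beta\to\infty$, and their limiting distribution (Theorem~\ref{thm:tf}). The bandwidth may be fixed if $\alpha<2$ and must shrink if $\alpha\ge2$. The formula contains one constant $\Delta_d\le1$. Arbitrary real weights reduce the count by at most this factor.

\item We make these laws explicit for nonnegative weights in dimensions $1$, $8$ and $24$. For example, $\Delta_8=\pi^4/384$. We also show that the first law tends to $(\rho/t-1)_+$ as $d\to\infty$ (Propositions~\ref{prop:explicit} and~\ref{prop:packing}).
\end{itemize}

The threshold has a simple explanation. An isolated node at $y$ lowers the squared error by about $\sigma^{2d}\rho(y)^2$, however large the empty region around it. If nodes can earn more than this elsewhere, none is placed near $y$. Under a Wasserstein cost, a node becomes more valuable as the empty region grows, so no part of the support stays empty.

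Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:main} states the limit laws, Section~\ref{sec:explicit} evaluates their constants, and Section~\ref{sec:discussion} lists what remains open. All proofs are in Appendix~\ref{app}.

\paragraph{Notation}
We identify a density with its measure, and $\pi$ is always the circle constant. We write $|A|$ for Lebesgue measure, $B_r$ for the open ball of radius $r$ about the origin, and $\hat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}\dd x$. Let
\[
G(x)=e^{-\pi|x|^2},\qquad g(x)=2^{d/2}e^{-2\pi|x|^2},\qquad g_\sigma=\sigma^{-d}g(\cdot/\sigma).
\]
These are probability densities, and $g*g=G=\hat G=\hat g^2$. The \emph{loss} and the \emph{node measure} of a rule are
\[
\Ls(\mu)=\sigma^{-d}\MMD(\rho,\mu)^2=\|g_\sigma*(\mu-\rho)\|_{L^2}^2,
\qquad \nu_\sigma=\sigma^d\sum_{i=1}^M\delta_{y_i}.
\]
Nodes may coincide and weights may vanish. Vague convergence is tested on continuous functions of compact support.

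\section{BACKGROUND AND RELATED WORK}\label{sec:related}

The MMD is the worst-case error of $\mu$ as a quadrature rule on the unit ball of the reproducing kernel Hilbert space of $\kappa_\sigma$. Upper and lower bounds for Gaussian kernels are given by \citet{KSW17} and \citet{KOG21}. \citet{NSU26} obtain spectral bounds with positive weights for general kernels.

The closest quantitative result is due to \citet{MWY24}, who approximate one-dimensional Gaussian mixtures by finite ones under $f$-divergences. Over mixing laws with tails $\exp(-|x|^\alpha)$, $\alpha\le2$, they show that accuracy $e^{-\beta}$ requires order $\beta^{1/2+1/\alpha}$ components in the worst case. Theorem~\ref{thm:tf} has the same exponent when $d=1$. We use their two tools, local moment matching and the rank of trigonometric moment matrices. To our knowledge, neither a sharp constant nor a limiting node distribution was known for \eqref{eq:mmd} with $d\ge2$.

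\subsection{Point density laws}

Under a moment condition, optimal quantizers for the quadratic Wasserstein distance have node density proportional to $\rho^{d/(d+2)}$ \citep{GL00}. For Sobolev kernels, \citet{BRS26} minimize an upper bound on the error and also obtain a power of $\rho$. \citet{CFFM26} find sharp rates for power kernels with equal weights. A power of $\rho$ is positive wherever $\rho$ is, so these laws have no threshold.

Our proof of Theorem~\ref{thm:water} is a $\Gamma$-convergence argument, as in the treatment of location problems by \citet{BJR02}. It uses the blow-up method of \citet{FM92}. Threshold laws are known for unweighted repelling particles in an external field \citep{HSV17}.

\subsection{Mean shift and density clusters}

Let $v_0=\int\kappa_\sigma(\cdot,x)\rho(x)\dd x$. Mean shift \citep{FH75} searches for local maxima of $v_0$. Let $F_M$ be half the squared MMD after minimization over real weights, as a function of the nodes. \citet{BSM25} show that, at distinct nodes with nonzero optimal weights, the critical points of $F_M$ are the fixed points of MSIP. Those with positive weights are also equilibria of WFR-IPS. In one dimension, for compactly supported targets, \citet{LKS26} prove that all local minima become accurate as $M$ grows.

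\citet{Har75} defines a \emph{cluster at level $t$} as a connected component of $\{\rho>t\}$. The integral of $(\rho-t)_+$ is the excess mass of \citet{MS91}. Both notions appear in our limits.

\subsection{Linear programming bounds}

The bound of \citet{CE03} on sphere packing density is
\begin{equation}\label{eq:lp}
\Delta_d^{\rm LP}=\inf_f\ |B_{1/2}|\,f(0)/\hat f(0).
\end{equation}
Here $f$ ranges over real even Schwartz functions with $f\le0$ outside $B_1$, $\hat f\ge0$ and $\hat f(0)>0$. The bound equals the packing density of $E_8$ for $d=8$ \citep{Via17} and that of the Leech lattice for $d=24$ \citep{CKMRV17}.

We also need the corresponding statement for energy. Let $\Lambda_n$ be $\ZZ$, $E_8$ or the Leech lattice, scaled to have $n$ points per unit volume, and put $\Theta(n)=\sum_{x\in\Lambda_n}G(x)$. For each $n>0$ there is a continuous even function $f$, with $f$ and $\hat f$ both $O((1+|x|)^{-d-1})$, such that
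\begin{equation}\label{eq:magic}
f\le G,\qquad \hat f\ge0,\qquad 1-f(0)+n\hat f(0)=\Theta(n).
\end{equation}
See \citet[Section 9]{CK07} for $d=1$ and \citet{CKMRV22} for $d=8,24$. These theorems are used only in Section~\ref{sec:explicit}.

\section{MAIN RESULTS}\label{sec:main}

Sections~\ref{sec:water} and~\ref{sec:local} concern a bounded number of nodes per bandwidth cell. In them we fix one of two classes of \emph{admissible} rules: the \emph{positive class}, where all $w_i\ge0$, or the \emph{signed class}, where $\sum_i|w_i|\le M$. In Section~\ref{sec:tf} the number of nodes per cell diverges.

\subsection{A water-filling law}\label{sec:water}

The limit is determined by how well a constant density can be quantized. A \emph{pattern} $\omega$ is an $L\ZZ^d$-periodic measure, for some $L>0$, consisting of finitely many atoms per period. Its weights are nonnegative for the positive class and real for the signed class. The zero pattern is allowed. Let $n(\omega)$ be the number of atoms per unit volume, and define
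\[
\err(\omega)=L^{-d}\int_{[0,L]^d}|1-g*\omega|^2,
\qquad
\varphi(n)=\inf\Big\{\sum_j\theta_j\err(\omega_j):\ \sum_j\theta_j\,n(\omega_j)\le n\Big\}.
\]
The infimum is over finite families of patterns and coefficients $\theta_j\ge0$ with sum one. The function $\varphi$ depends only on $d$ and the class. For $u\ge0$, let $N(u)$ be the smallest minimizer of $n\mapsto u^2\varphi(n)+n$ on $[0,\infty)$.

\begin{proposition}\label{prop:phi}
In both classes, $\varphi$ is continuous, convex, positive and strictly decreasing, and
\[
1-n\le\varphi(n)\le\frac1{1+n}.
\]
The function $N$ is nondecreasing and unbounded, $N(u)\le u^2$, and $N(u)>0$ if and only if $u>1$. The minimizer is unique for all but countably many $u$.
\end{proposition}

\begin{assumption}\label{as:rho}
The probability density $\rho$ is continuous and tends to zero at infinity. It has no plateaus: $|\{\rho=t\}|=0$ for every $t>0$.
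\end{assumption}

\begin{theorem}\label{thm:water}
Under Assumption~\ref{as:rho}, fix either class and let $\sigma\to0$ with $M\sigma^d\to m\in(0,\infty)$. There is a unique $t>0$ such that
\[
n_\star(x)=N\big(\rho(x)/t\big)
\]
has integral $m$. The infimum of the loss over admissible rules with $M$ nodes satisfies
\begin{equation}\label{eq:value}
\inf_\mu\Ls(\mu)\longrightarrow\int\rho^2\varphi(n_\star)\dd x.
\end{equation}
If the losses of admissible rules $\mu_\sigma$ converge to this value, then
\[
\frac1M\sum_{i=1}^M\delta_{y_i}\to\frac{n_\star}{m}\quad\text{weakly},
\qquad
g_\sigma*\mu_\sigma\to\rho\,\big(1-\varphi(n_\star)\big)\quad\text{weakly in }L^2.
\]
Both limits are positive exactly on $\{\rho>t\}$. The level $t$ is decreasing in $m$. It tends to $\max\rho$ as $m\to0$ and to $0$ as $m\to\infty$.
\end{theorem}

The parameter $m$ thus leads from mode seeking to the mean-field limit. At every finite $m$, an optimal quantizer discards the mass below level $t$. The proofs are in Appendices~\ref{app:phi} and~\ref{app:water}.

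\subsection{Local optima are density clusters}\label{sec:local}

Particle methods move nodes continuously and may fail to carry them across a valley of $\rho$. Call an admissible rule \emph{$r$-locally optimal} if no admissible rule with nodes $y_i'$ satisfying $\max_i|y_i'-y_i|\le r$ has smaller MMD.

\begin{theorem}\label{thm:local}
In the setting of Theorem~\ref{thm:water}, assume $\rho>0$ and fix any $r>0$. Let $\mu_\sigma$ be $r$-locally optimal. Every vague limit point of the node measures has the form
\begin{equation}\label{eq:lakes}
\sum_j\one_{C_j}(x)\,N\big(\rho(x)/t_j\big)\dd x,
\end{equation}
where the $C_j$ are at most countably many disjoint clusters at levels $t_j>0$. If all superlevel sets of $\rho$ are connected and the node measures are tight, then $\Ls(\mu_\sigma)$ converges to the global optimum \eqref{eq:value}.
\end{theorem}

The levels can differ from one cluster to another. Call clusters $C_1,\dots,C_J$ at levels $t_1,\dots,t_J>0$ \emph{isolated} if their closures have disjoint compact neighborhoods $U_j$ with $\rho<t_j$ on $U_j\setminus\overline{C_j}$. This holds when $\rho$ is $C^1$, the levels are regular values, and the closures are disjoint.

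\begin{proposition}\label{prop:converse}
Under Assumption~\ref{as:rho}, let $C_1,\dots,C_J$ be isolated clusters and use the positive class. For some $r>0$ and all small $\sigma$, there is an $r$-locally optimal rule, with some number $M_\sigma$ of nodes, such that the following hold.
\begin{enumerate}
\item[(a)] As $\sigma\to0$, the node measures converge weakly to \eqref{eq:lakes}, and the node sets converge to $\bigcup_j\overline{C_j}$ in Hausdorff distance.
\item[(b)] The nodes are distinct and the weights are strictly positive. The configuration is a local minimizer of $F_{M_\sigma}$, a fixed point of MSIP, and an equilibrium of WFR-IPS.
\end{enumerate}
\end{proposition}

In this sense the interaction between particles turns the modes found by mean shift into density clusters. The proofs are in Appendices~\ref{app:local} and~\ref{app:converse}.

\subsection{A Thomas--Fermi law at high accuracy}\label{sec:tf}

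When the error is exponentially small, the local problem is exact integration of band-limited functions. Call a nonnegative measure $\omega$ \emph{$\lambda$-exact} if $\int f\dd\omega=\int f\dd x$ for every Schwartz function $f$ with $\supp\hat f\subset B_\lambda$. These are weighted versions of the stealthy configurations of \citet{TZS15}.

Let $A(L)$ be the least number of support points in $(0,L)^d$ of a $1$-exact measure. Poisson summation on $\ZZ^d$ gives $A(L)\le L^d$. Also $A$ is nondecreasing and $A(jL)\ge j^dA(L)$ for integers $j\ge1$. We may therefore define
\begin{equation}\label{eq:delta}
D_d=\lim_{L\to\infty}\frac{A(L)}{L^d}=\sup_{L>0}\frac{A(L)}{L^d},
\qquad \Delta_d=\frac{|B_{1/2}|}{D_d}.
\end{equation}
Proposition~\ref{prop:packing} shows that $0<\Delta_d\le1$.

\begin{assumption}\label{as:tail}
Outside a bounded set, the probability density is $\rho=e^{-U}$, with $U(x)=V(x)+o(|x|^\alpha)$ as $|x|\to\infty$. Here $V$ is continuous, positive away from $0$, and positively homogeneous of degree $\alpha>0$. For some $c,C>0$, the function $U$ extends holomorphically to $\{z\in\mathbb C^d:|\mathrm{Im}\,z|<c|\mathrm{Re}\,z|,\ |\mathrm{Re}\,z|>C\}$, where $|U(z)|\le C|z|^\alpha$.
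\end{assumption}

Examples are the nondegenerate Gaussians and the densities proportional to $e^{-|x|^\alpha}$ or $e^{-(1+|x|^2)^{\alpha/2}}$. Let $M_+(\beta)$ be the least number of nodes in a rule with nonnegative weights and $\MMD\le e^{-\beta}$. Let $M_\RR(\beta)$ be the same number for unrestricted real weights.

\begin{theorem}\label{thm:tf}
Under Assumption~\ref{as:tail}, let $\beta\to\infty$ and let $\sigma=\sigma(\beta)$ satisfy
\begin{equation}\label{eq:regime}
|\log\sigma|=o(\beta),\qquad \sigma\,\beta^{1/2-1/\alpha}\to0.
\end{equation}
\begin{enumerate}
\item[(a)] We have
\[
M_+(\beta)=\frac{1+o(1)}{2^{d/2}\,\Gamma(1+d/2)\,\Delta_d\,\sigma^d}\int_{\RR^d}\big(\beta-V(x)\big)_+^{d/2}\dd x.
\]
\item[(b)] Consider rules with nonnegative weights, $\MMD\le e^{-\beta}$ and $(1+o(1))M_+(\beta)$ nodes. The empirical distribution of the points $\beta^{-1/\alpha}y_i$ converges weakly to the density proportional to $(1-V)_+^{d/2}$.
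\item[(c)] We have $(\Delta_d-o(1))\,M_+(\beta)\le M_\RR(\beta)\le M_+(\beta)$.
\end{enumerate}
\end{theorem}

For $\alpha<2$, every fixed bandwidth satisfies \eqref{eq:regime}. For a Gaussian target, the bandwidth may tend to zero arbitrarily slowly. The profile in (b) is the Thomas--Fermi density of free fermions in the potential $V$. The proof is in Appendix~\ref{app:tf}.

\section{EXPLICIT CASES}\label{sec:explicit}

\subsection{The water-filling function}

\begin{proposition}\label{prop:explicit}
\leavevmode
\begin{enumerate}
\item[(a)] For the positive class and $d\in\{1,8,24\}$, we have $\varphi(n)=1-n/\Theta(n)$ for all $n>0$.
\item[(b)] For either class, $\varphi(n)\to1/(1+n)$ and $N(u)\to(u-1)_+$ pointwise as $d\to\infty$.
\end{enumerate}
\end{proposition}

Substituting the limits in (b) into Theorem~\ref{thm:water} gives node density $(\rho/t-1)_+$ and represented density $(\rho-t)_+$, the integrand of the excess mass. The value $1/(1+n)$ is attained by independent uniform nodes. Part (b) is a weighted and signed analogue of a theorem of \citet{CdCI18} on the Gaussian core model.

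\subsection{The Thomas--Fermi constant}

Let $\Delta_d^{\rm lat}$ be the greatest density of a lattice sphere packing in $\RR^d$.

\begin{proposition}\label{prop:packing}
In every dimension, $\Delta_d^{\rm lat}\le\Delta_d\le\Delta_d^{\rm LP}\le1$. In particular,
\[
\Delta_1=1,\qquad \Delta_8=\frac{\pi^4}{384},\qquad \Delta_{24}=\frac{\pi^{12}}{12!}.
\]
\end{proposition}

For the standard Gaussian target, with $\sigma\to0$ and $|\log\sigma|=o(\beta)$, Theorem~\ref{thm:tf} becomes
\[
M_+(\beta)=(1+o(1))\,\frac{\pi^{d/2}}{d!\,\Delta_d}\Big(\frac\beta\sigma\Big)^d.
\]
Since $\Delta_1=1$, the formula of Theorem~\ref{thm:tf}(a) also holds for unrestricted weights on the line. Both propositions are proved in Appendix~\ref{app:explicit}.

\section{DISCUSSION}\label{sec:discussion}

At small bandwidth, weighted Gaussian-kernel quantization selects a highest-density region, and $M\sigma^d$ controls its size. This is useful for clustering. For quadrature it means that mass below the selected level is lost even by an optimal rule.

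Our results have three limitations. First, they describe optimal and $r$-locally optimal rules with $r$ fixed. We do not classify all stationary points or prove that a trajectory of MSIP or WFR-IPS reaches such a rule. Second, we identify node distributions only under restrictions on the weights. Very large signed weights let a group of nodes act at a long distance, and for unrestricted weights our only lower bound is Theorem~\ref{thm:tf}(c). Third, \eqref{eq:regime} excludes a Gaussian target at fixed bandwidth, where the cutoffs in our proof are too costly.

It would be interesting to know whether the two classes have the same function $\varphi$, and whether $\Delta_d$ can exceed $\Delta_d^{\rm lat}$.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:phi}}\label{app:phi}

By definition, $\varphi$ is convex and nonincreasing. If $\psi$ is convex and nonincreasing and $\err(\omega)\ge\psi(n(\omega))$ for all patterns, then $\varphi\ge\psi$. It therefore suffices to prove such lower bounds for single patterns.

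For a pattern of period $L$, put $\hat\omega(\xi)=L^{-d}\int_{[0,L)^d}e^{-2\pi ix\cdot\xi}\dd\omega$ for $\xi\in\ZZ^d/L$, and $\hat\omega=0$ elsewhere. These coefficients do not change when $L$ is replaced by a multiple $jL$. By Parseval's identity,
\begin{equation}\label{eq:parseval}
\err(\omega)=1-2a+a^2+S,\qquad a=\hat\omega(0),\qquad S=\sum_{\xi\ne0}G(\xi)|\hat\omega(\xi)|^2.
\end{equation}
Write $n=n(\omega)$, and assume $n>0$. Any matrix $(\hat\omega(\xi-\xi'))$ indexed by points of $\ZZ^d/(jL)$ is a sum of $n(jL)^d$ matrices of rank at most one.

\paragraph{Step 1: The lower bound}
We use the trace inequality behind the Schur technique of \citet{Vyb20} and \citet{KV23}. Let $P\ge0$ be even, continuous and compactly supported. Apply $|\mathrm{tr}\,T|^2\le\mathrm{rank}(T)\|T\|_F^2$ to $T_{\xi\xi'}=\sqrt{P(\xi)P(\xi')}\,\hat\omega(\xi-\xi')$. As $j\to\infty$, the sums become integrals and we obtain
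\begin{equation}\label{eq:trace}
a^2\Big(\int P\Big)^2\le n\sum_\xi(P*P)(\xi)\,|\hat\omega(\xi)|^2.
\end{equation}
By monotone convergence, this also holds for $P=g$ and $P=g\one_{\{g<\varepsilon\}}$. The choice $P=g$ gives $a^2+S\ge a^2/n$. Hence $\err(\omega)\ge1-2a+a^2/n\ge1-n$.

\paragraph{Step 2: Positivity}
Let $T=(\hat\omega(\xi-\xi'))$ be indexed by the $K$ points of $\ZZ^d/(jL)$ in $B_{k/2}$. The rank bound gives
\[
K-n(jL)^d\le\|T-I\|_F^2\le Ke^{\pi k^2}\err(\omega).
\]
Letting $j\to\infty$ yields $\varphi(n)\ge e^{-\pi k^2}(1-n/|B_{k/2}|)$, which is positive for large $k$.

\paragraph{Step 3: The upper bound}
Choose $L$ with $nL^d$ an integer. Place $nL^d$ independent uniform atoms of weight $a/n$ in one period. Then $\mathbb E|\hat\omega(\xi)|^2=a^2/(nL^d)$ for $\xi\in(\ZZ^d/L)\setminus\{0\}$, so $\mathbb ES\to a^2/n$ as $L\to\infty$. Taking $a=n/(1+n)$ gives $\varphi(n)\le1/(1+n)$.

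The two bounds give continuity at $0$, and convexity gives it elsewhere. A positive convex function that tends to zero is strictly decreasing.

\paragraph{Step 4: The function $N$}
Comparison with $n=0$ shows that minimizers of $u^2\varphi(n)+n$ exist and are at most $u^2$. The lower bound on $\varphi$ makes $0$ a minimizer when $u\le1$, and the upper bound rules this out when $u>1$.

Let $n,n'$ be minimizers for $u<u'$. Adding their optimality inequalities gives $\varphi(n')\le\varphi(n)$, so $n\le n'$. Thus $N$ is nondecreasing, and only countably many $u$ have more than one minimizer. If $N$ were bounded by $b$, comparison with $b+1$ would give $u^2(\varphi(b)-\varphi(b+1))\le b+1$ for all $u$, which is impossible. \qed

\subsection{Proof of Theorem~\ref{thm:water}}\label{app:water}

For a finite nonnegative measure $\nu$ whose absolutely continuous part has density $n$, set
\[
\E_\Omega(\nu)=\int_\Omega\rho^2\varphi(n)\dd x,\qquad \E=\E_{\RR^d}.
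\]
Write $f_\sigma=g_\sigma*\mu_\sigma$. Since $g_\sigma*\rho\to\rho$ in $L^2$, rules of bounded loss have $f_\sigma$ bounded in $L^2$ and $\Ls(\mu_\sigma)=\|f_\sigma-\rho\|_2^2+o(1)$.

Call a sequence of rules \emph{tame} if its loss is bounded and $\sum_i|w_i|=O(\sigma^{-p})$ for some $p$. Admissible rules with bounded loss and $M=O(\sigma^{-d})$ are tame. In the positive class this follows from $w_i^2\le\sigma^d\|f_\sigma\|_2^2$.

\begin{lemma}\label{lem:cut}
For tame rules and $\chi\in C_c^\infty$, we have $\|g_\sigma*(\chi\mu_\sigma)-\chi f_\sigma\|_2\to0$.
\end{lemma}

\begin{proof}
By Plancherel's identity and Minkowski's inequality, the norm is at most
\[
\int|\hat\chi(\zeta)|\ \big\|\big[\hat g(\sigma\xi+\sigma\zeta)-\hat g(\sigma\xi)\big]\hat\mu_\sigma(\xi)\big\|_{L^2(\mathrm d\xi)}\dd\zeta.
\]
The inner norm is $O(\sigma^{-p-d/2})$ and $\hat\chi$ decays rapidly, so the range $|\zeta|>\sigma^{-1/2}$ contributes $o(1)$. Now let $|\zeta|\le\sigma^{-1/2}$. The range $|\sigma\xi|>\sigma^{-1/4}$ contributes less than any power of $\sigma$, by the decay of $\hat g$. On the remaining range, $\hat g(\sigma\xi+\sigma\zeta)/\hat g(\sigma\xi)=1+O(\sigma^{1/4})$, so the contribution is $O(\sigma^{1/4})\|f_\sigma\|_2$.
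\end{proof}

\begin{lemma}\label{lem:lower}
Let $\mu_\sigma$ be tame, with nonnegative weights if the class is positive. Suppose that $\nu_\sigma\to\nu$ and $|f_\sigma-\rho|^2\dd x\to\lambda$ vaguely, with $\nu$ finite. Then $\lambda\ge\rho^2\varphi(n)\dd x$. Consequently, $\nu_\sigma\to\nu$ alone implies $\liminf\Ls(\mu_\sigma)\ge\E(\nu)$.
\end{lemma}

\begin{proof}
Fix a closed cube $Q$ of side $\ell$, a number $u>0$, and a smooth $0\le\chi\le1$ supported in the interior of $Q$. The measure
\[
\omega=\frac1{u\sigma^d}\sum_{j\in\ZZ^d}\sum_i\chi(y_i)w_i\,\delta_{(y_i+\ell j)/\sigma}
\]
is a pattern with $n(\omega)\le\nu_\sigma(Q)/|Q|$. The points $y_i+\ell j$ with $j\ne0$ and $\chi(y_i)\neq0$ stay a fixed distance from $Q$. By tameness, their contribution to $(g*\omega)(x/\sigma)$ tends to zero uniformly on $Q$. Lemma~\ref{lem:cut} now gives
\[
u\,|Q|^{1/2}\err(\omega)^{1/2}=\|\chi f_\sigma-u\|_{L^2(Q)}+o(1)
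\le\|f_\sigma-\rho\|_{L^2(Q)}+\|\chi\rho-u\|_{L^2(Q)}+o(1).
\]
Use $\err(\omega)\ge\varphi(n(\omega))$, let $\sigma\to0$, and then let $\chi\to\one_Q$ in $L^2$. We obtain
\[
u\,\varphi\Big(\frac{\nu(Q)}{|Q|}\Big)^{1/2}\le\Big(\frac{\lambda(Q)}{|Q|}\Big)^{1/2}+\sup_Q|\rho-u|.
\]
Shrink $Q$ to its center $x$, with $u=\rho(x)>0$. Lebesgue differentiation gives the first claim. The second follows by passing to subsequences.
\end{proof}

\begin{lemma}\label{lem:upper}
Fix a grid of cubes, an integrable $n\ge0$, and $\varepsilon>0$. There are $\gamma>0$ and, for all small $\sigma$, rules with $\Ls\le\E(n)+\varepsilon$ and the following properties. The weights have bounded absolute sum, and are nonnegative if the class is positive. The nodes lie in a fixed finite set of cells, and each cell $B$ contains at most $(1-\gamma)\sigma^{-d}\int_Bn$ of them.
\end{lemma}

\begin{proof}
Refine the grid and keep finitely many of the small cubes $Q$. Let $u_Q$ and $n_Q$ be the averages of $\rho$ and $(1-2\gamma)n$ over $Q$. Take $\gamma$ small, the refinement fine, and the family large. Then $\sum_Qu_Q\one_Q$ is as close to $\rho$ in $L^2$ as we wish. By Lebesgue differentiation and dominated convergence, $\sum_Qu_Q^2\varphi(n_Q)|Q|$ is as close to $\E(n)$ as we wish.

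For each $Q$, choose $(\theta_j,\omega_j)$ nearly attaining $\varphi(n_Q)$, and cut $Q$ into slabs of volumes $\theta_j|Q|$. For each atom $w\delta_y$ of $\omega_j$ with $\sigma y$ in slab $j$, put an atom of weight $u_Q\sigma^dw$ at $\sigma y$. The slab receives $(\theta_j|Q|n(\omega_j)+o(1))\sigma^{-d}$ nodes, and none if $\omega_j=0$.

Only finitely many patterns are used, so $\sum_i|w_i|$ and $f_\sigma$ are bounded. At distance more than $\sqrt\sigma$ from the boundary of its slab, $f_\sigma(x)=u_Q(g*\omega_j)(x/\sigma)+o(1)$ uniformly. Outside all slabs, $f_\sigma\to0$ in $L^2$. Hence
\[
\Big\|f_\sigma-\sum_Qu_Q\one_Q\Big\|_2^2\to\sum_Qu_Q^2|Q|\sum_j\theta_j\err(\omega_j),
\]
which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:fill}
Let $\Omega$ be a Borel set with $\int_\Omega\rho>0$, and let $m>0$. The set of $t>0$ with $\int_\Omega N(\rho/t)=m$ is nonempty and compact. For any such $t$, the measure $\one_\Omega N(\rho/t)\dd x$ is the unique minimizer of $\E_\Omega$ among measures on $\Omega$ of mass at most $m$.
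\end{lemma}

\begin{proof}
The function $N$ has countably many discontinuities, $\rho$ has no plateaus, and $N(\rho/t)\le\rho^2/t^2$. So the integral is continuous in $t$ and tends to zero as $t\to\infty$. It tends to infinity as $t\to0$ by monotone convergence. This proves the first claim.

Put $n^\dagger=N(\rho/t)$. Pointwise,
\begin{equation}\label{eq:pointwise}
\rho^2\varphi(n)+t^2n\ge\rho^2\varphi(n^\dagger)+t^2n^\dagger.
\end{equation}
At almost every point, equality forces $n=n^\dagger$, by Proposition~\ref{prop:phi} and the absence of plateaus. Integrating gives $\E_\Omega(\nu)\ge\E_\Omega(n^\dagger)+t^2(m-\int_\Omega n)$. A minimizer therefore has $n=n^\dagger$, which leaves no mass for a singular part.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:water}]
Apply Lemma~\ref{lem:fill} with $\Omega=\RR^d$. The integral $\int N(\rho/t)$ is finite for $t>0$ and positive exactly when $t<\max\rho$. It is strictly decreasing on that range, since $\{t<\rho<t'\}$ is open and nonempty when $0<t<t'<\max\rho$. This proves the claims about $t$.

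Lemma~\ref{lem:upper} gives the upper bound in \eqref{eq:value}. Every vague limit point of the node measures has mass at most $m$, so Lemmas~\ref{lem:lower} and~\ref{lem:fill} give the lower bound. They also show that $\nu_\sigma\to n_\star$ vaguely whenever the loss converges to $\E(n_\star)$. The total masses converge, so the convergence is weak.

For such rules, pass to a subsequence with $f_\sigma\to f$ weakly in $L^2$ and $|f_\sigma-\rho|^2\dd x\to\lambda$ vaguely. Lemma~\ref{lem:lower} and a comparison of total masses give $\lambda=\rho^2\varphi(n_\star)\dd x$. Take real $\chi\in C_c^\infty$ and apply Lemmas~\ref{lem:cut} and~\ref{lem:lower} to $(1+\varepsilon\chi)\mu_\sigma$, for small $\varepsilon$ of either sign. This gives
\[
\liminf\|f_\sigma-\rho+\varepsilon\chi f_\sigma\|_2^2\ge\lim\|f_\sigma-\rho\|_2^2,
\]
so $\int\chi f_\sigma(f_\sigma-\rho)\to0$. It follows that $\int\chi\dd\lambda=\int\chi\rho(\rho-f)$. Thus $f=\rho(1-\varphi(n_\star))$ where $\rho>0$. Weak lower semicontinuity gives $|f-\rho|^2\dd x\le\lambda$, so $f=0$ where $\rho=0$.
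\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}

Let $\nu_\sigma\to\nu$ vaguely along a subsequence. Choose a grid whose cells have diameter less than $r/2$ and $\nu$-null boundaries. Call a cell \emph{occupied} if it has positive $\nu$-mass, and call two cells \emph{adjacent} if their closures meet. Fix a connected component $\mathcal C$ of the occupied cells.

\paragraph{Step 1: Optimality on finite sets of cells}
Let $\Omega$ be the union of a finite connected subfamily of $\mathcal C$ and the unoccupied cells adjacent to it. Let $n^\dagger$ be the minimizer from Lemma~\ref{lem:fill} with mass $\nu(\Omega)$. Suppose that $\nu\ne n^\dagger\dd x$ on $\Omega$. Set $n_\varepsilon=(1-\varepsilon)n+\varepsilon n^\dagger$ on $\Omega$ and $n_\varepsilon=n$ elsewhere. By convexity, $\E(n_\varepsilon)<\E(\nu)$.

For cells $B\subset\Omega$, put $b_B=(1-\varepsilon)\nu(B)+\varepsilon\int_Bn^\dagger$. These numbers sum to $\nu(\Omega)$, and $b_B\ge\int_Bn_\varepsilon$. Take a spanning tree of the cells of $\Omega$ in which the unoccupied cells are leaves. A flow of size $O(\varepsilon)$ on this tree changes the masses $\nu(B)$ into $b_B$. Unoccupied cells only receive mass, and for small $\varepsilon$ each occupied cell sends out less than its initial mass.

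We can therefore assign each node in $\Omega$ to its own cell or an adjacent one, so that $B$ is assigned $(b_B+o(1))\sigma^{-d}$ nodes. Assign every other node to its own cell. Each cell now has enough nodes to build the rule that Lemma~\ref{lem:upper} provides for $n_\varepsilon$. Unused nodes stay in place with weight zero. The new rule is admissible for small $\sigma$, and no node moves by more than $r$. Local optimality gives $\limsup\Ls(\mu_\sigma)\le\E(n_\varepsilon)<\E(\nu)$, contradicting Lemma~\ref{lem:lower}.

\paragraph{Step 2: One level for each component}
By Step 1 and Lemma~\ref{lem:fill}, the set of $t>0$ for which $\nu=N(\rho/t)\dd x$ on $\Omega$ is nonempty and compact. These sets decrease as $\Omega$ grows. Hence one $t$ works on all cells of $\mathcal C$ and all adjacent unoccupied cells.

On the unoccupied cells $N(\rho/t)=0$ almost everywhere, so $\rho\le t$ on their closures. A component of $\{\rho>t\}$ that meets the union of the cells of $\mathcal C$ is therefore contained in that union. Summing over $\mathcal C$ proves \eqref{eq:lakes}.

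\paragraph{Step 3: Connected superlevel sets}
In this case any two clusters are nested, so \eqref{eq:lakes} has at most one term. Tightness makes its mass equal to $m$, so $\nu=n_\star\dd x$. Repeat the construction of Step 1 for $n_\star$, with each node assigned to its own cell. This gives $\limsup\Ls(\mu_\sigma)\le\E(n_\star)$. The subsequence was arbitrary, so the loss converges. \qed

\subsection{Proof of Proposition~\ref{prop:converse}}\label{app:converse}

We minimize under a constraint and show that the constraint is inactive, as in \citet{KS89}. Minimize
\[
\Ls(\mu)+\sum_jt_j^2\,\nu_\sigma(U_j)
\]
over rules with nonnegative weights and any number of nodes in $\bigcup_jU_j$. Comparison with the empty rule bounds the weights and restricts the number of nodes to $O(\sigma^{-d})$. A minimizer thus exists. Its nodes are distinct and its weights are strictly positive, since otherwise a node could be merged or deleted.

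By \eqref{eq:pointwise}, the measure \eqref{eq:lakes} is the unique minimizer of $\E(\nu)+\sum_jt_j^2\nu(U_j)$ among measures on $\bigcup_jU_j$. Lemma~\ref{lem:upper}, with a fine grid, approaches this minimum using nodes in $\bigcup_jU_j$. Lemma~\ref{lem:lower} then shows that the node measures converge to \eqref{eq:lakes}.

Let $y_i\in U_j$. Optimality of the weights gives $\sum_lw_l\kappa_\sigma(y_l,y_i)=v_0(y_i)$. Hence $w_i\le v_0(y_i)$, and deleting this node raises the loss by exactly $\sigma^{-d}w_i^2$. Deletion lowers the penalty by $t_j^2\sigma^d$, so $w_i\ge t_j\sigma^d$. We conclude that $\sigma^{-d}v_0(y_i)\ge t_j$.

Since $\sigma^{-d}v_0\to\rho$ uniformly, all nodes in $U_j$ lie within $o(1)$ of $\overline{C_j}$. The limiting density is positive on $C_j$, so the node sets converge in Hausdorff distance. For a small fixed $r$, displacements by $r$ stay inside $U_j$ and leave the penalty unchanged. The rule is therefore $r$-locally optimal.

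The kernel matrix at distinct nodes is invertible. Thus the optimal real weights depend continuously on the nodes, and they remain positive near this configuration. It follows that the configuration is a local minimizer of $F_{M_\sigma}$. Being a critical point with positive weights, it is a fixed point of MSIP and an equilibrium of WFR-IPS. \qed

\subsection{Proof of Theorem~\ref{thm:tf}}\label{app:tf}

A $\lambda$-exact measure with $\lambda\ge1$ gives mass at most $C_d$ to every unit cube. To see this, test it on translates of a nonnegative Schwartz function that has spectrum in $B_1$ and is at least one on $[0,1]^d$.

\begin{lemma}\label{lem:alias}
Let $\omega$ be $\lambda$-exact with $\lambda\ge1$, and let $h$ be continuous with compact support. For $b>0$ and $|\xi|\le\lambda-2b$,
\[
|\widehat{h\omega}(\xi)-\hat h(\xi)|\le C_d(1+1/b)^{d+1}\sum_{|a|\le d+1}\int_{|\zeta|\ge b}|\partial^a\hat h(\zeta)|\dd\zeta.
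\]
\end{lemma}

\begin{proof}
Write $h=h_1+h_2$, where $\hat h_1$ is $\hat h$ times a smooth cutoff equal to one on $B_b$ and supported in $B_{3b/2}$. Then $\omega$ integrates $h_1e^{-2\pi ix\cdot\xi}$ exactly. By Fourier inversion, $(1+|x|)^{d+1}|h_2(x)|$ is bounded by a multiple of the right-hand side. The function $(1+|x|)^{-d-1}$ has bounded integral against both $\omega$ and Lebesgue measure.
\end{proof}

\paragraph{Step 1: Rescaling}
Divide all lengths by $\beta^{1/\alpha}$. The target becomes a probability density $\rho_\beta=e^{-\beta V+o(\beta)}$, uniformly on compact sets avoiding $0$. The bandwidth becomes $\tau=\sigma\beta^{-1/\alpha}$. Put
\[
R=\frac{\sqrt\beta}{\tau},\qquad k(x)=\Big(\frac2\pi\big(1-V(x)\big)_+\Big)^{1/2}.
\]
By \eqref{eq:regime}, $R/\beta\to\infty$ and $\log R=o(\beta)$. The MMD norm of a signed measure $\eta$ is now
\begin{equation}\label{eq:norm}
\|\eta\|^2=\tau^d\int e^{-\pi\beta|\xi|^2/R^2}|\hat\eta(\xi)|^2\dd\xi.
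\end{equation}
The weight in \eqref{eq:norm} is a probability density. For fixed $c>0$, its mass outside $B_{cR}$ is $e^{-\pi c^2\beta+o(\beta)}$. In this notation, part (a) states that
\begin{equation}\label{eq:goal}
M_+(\beta)/R^d\to D_d\int k^d.
\end{equation}
We call a quantity \emph{negligible} if it is $O(e^{-p\beta})$ for every fixed $p$.

\paragraph{Step 2: Cutoffs}
Fix $\gamma>0$ and let $q=\lceil\beta\rceil$. For a cube $Q$, let $\chi_Q$ be $\one_Q$ convolved $q$ times with the uniform distribution on $[-\gamma/q,\gamma/q]^d$. Let $Q^+$ and $Q^-$ be the closed cubes obtained by moving each face of $Q$ outward and inward by $\gamma$. Then
\[
\one_{Q^-}\le\chi_Q\le\one_{Q^+},\qquad \|\partial_i^j\chi_Q\|_\infty\le(q/\gamma)^j\quad(j\le q).
\]
The cutoffs of the cells of a grid sum to one.

Suppose that $0\notin Q^+$, and let $h=\chi_Q\rho_\beta^s$ with $s\in\{-1,0,1\}$. We claim that, for every fixed $b>0$ and multi-index $a$,
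\begin{equation}\label{eq:narrow}
\int_{|\xi|\ge bR}|\partial^a\hat h|\quad\text{is negligible}.
\end{equation}
By Assumption~\ref{as:tail}, the function $x^a\rho_\beta^s$ is holomorphic and bounded by $e^{C\beta}$ on a fixed complex neighborhood of $Q^+$. Cauchy's estimates and Leibniz's rule give $\|\partial_i^q(x^ah)\|_\infty\le e^{C\beta}(Cq)^q$. Hence $|\partial^a\hat h(\xi)|\le e^{C\beta}(Cq/|\xi|)^q$. The integral in \eqref{eq:narrow} is thus at most $e^{C\beta}R^d(Cq/(bR))^q$, which is negligible because $q/R\to0$.

\paragraph{Step 3: Construction}
Take a grid of small side $\delta$ with the origin at the center of a cell $Q_0$, and set $\gamma=\delta^2$. Keep the finitely many cells for which $Q^+$ meets $\{V\le1+\delta\}$. The other pieces $\chi_Q\rho_\beta$ have total mass at most $e^{-(1+\delta)\beta+o(\beta)}$, and we discard them.

For a kept cell $Q\ne Q_0$, put $k_Q=\max_{Q^+}k$, $\lambda=(k_Q+\delta)R$ and $h=\chi_Q\rho_\beta$. By \eqref{eq:delta} and scaling, some $\lambda$-exact measure $\omega$ has at most $D_d\lambda^d|Q^+|$ support points in the interior of $Q^+$. We use the rule $h\omega$. By Lemma~\ref{lem:alias} and \eqref{eq:narrow}, the Fourier transform of $h\omega-h$ is negligible on $B_{(k_Q+\delta/2)R}$. Everywhere it is at most $C\sup h$. So \eqref{eq:norm} gives
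\[
\|h\omega-h\|\le\exp\Big(-\beta\min_{Q^+}V-\frac{\pi\beta}2(k_Q+\delta/2)^2+o(\beta)\Big)
\le e^{-(1+\pi\delta^2/8)\beta+o(\beta)}.
\]

For the central piece, cover $Q_0^+$ by at most $C_d(\delta R/\beta)^d$ disjoint cubes of side $\beta/R$. Let $p=\lceil c_d\beta\rceil$. Tchakaloff's theorem \citep{BT06} states that a finite nonnegative measure on a cube has the same moments of degree less than $p$ as a nonnegative rule with at most $p^d$ nodes in its closure. Apply it to $\chi_{Q_0}\rho_\beta$ on each small cube. By Taylor's formula, the total Fourier error on $B_{2R}$ is at most $2(4\pi\sqrt d\,\beta)^p/p!$. This is $O(e^{-2\beta})$ if $c_d$ is large. Outside $B_{2R}$ the Fourier error is at most $2$. The central piece thus has error $o(e^{-\beta})$ and uses at most $C_d\delta^dR^d$ nodes.

The sum of these rules has nonnegative weights and error $o(e^{-\beta})$. Therefore
\[
\limsup\frac{M_+(\beta)}{R^d}\le D_d\sum_Q(k_Q+\delta)^d|Q^+|+C_d\delta^d.
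\]
Letting $\delta\to0$ gives the upper bound in \eqref{eq:goal}.

\paragraph{Step 4: A local lower bound}
Let $\mu$ have nonnegative weights and $O(R^d)$ nodes, and let $\eta=\mu-\rho_\beta$ satisfy $\|\eta\|\le e^{-\beta}$. Each weight is at most $\|\mu\|\le2$, so $\|\hat\eta\|_\infty\le e^{o(\beta)}$.

Fix $Q$ and $\gamma$ with $Q^+\subset\{0<V<1\}$. Choose $k',b>0$ with $k'+b<\min_{Q^+}k$, and put $h=\chi_Q/\rho_\beta$. Then $h\eta=h\mu-\chi_Q$ has Fourier transform $\hat h*\hat\eta$. By \eqref{eq:narrow}, the Cauchy--Schwarz inequality and \eqref{eq:norm}, there is $c>0$ such that, for large $\beta$ and $|\xi|\le k'R$,
\begin{align}
|\widehat{h\eta}(\xi)|&\le\|h\|_2\,\|\hat\eta\|_{L^2(B_{(k'+b)R})}+\text{negligible}\notag\\
&\le\exp\Big(\beta\Big[\max_{Q^+}V+\frac\pi2(k'+b)^2-1\Big]+o(\beta)\Big)\le e^{-c\beta}.\label{eq:gap}
\end{align}

Put $\lambda=k'R$. Fix $L>0$ and a closed cube $Q'$ in the interior of $Q^-$. We claim that, for large $\beta$, every open cube of side $L/\lambda$ in $Q'$ contains at least $A(L)$ nodes. Suppose that this fails along a sequence of cubes $x_\beta+(0,L/\lambda)^d$. Let $\omega_\beta$ be the image of $\lambda^dh\mu$ under $x\mapsto\lambda(x-x_\beta)$. For a Schwartz function $f$ with spectrum in $B_1$, \eqref{eq:gap} gives
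\[
\Big|\int f\dd\omega_\beta-\int f(u)\chi_Q(x_\beta+u/\lambda)\dd u\Big|\le\lambda^d\|\hat f\|_1e^{-c\beta}\to0.
\]
This is uniform over translates of $f$, so the $\omega_\beta$ give uniformly bounded mass to unit cubes. A subsequence converges against all Schwartz functions to a nonnegative measure $\omega$. Since $\chi_Q=1$ near $Q'$, this measure is $1$-exact. It has fewer than $A(L)$ support points in $(0,L)^d$, because the number of support points in an open set cannot increase in a vague limit. This contradicts the definition of $A(L)$.

Pack $Q'$ with such cubes and let $L\to\infty$. Then let $Q'$ and $k'$ increase and $\gamma$ decrease. We find
\[
\liminf R^{-d}\,\#\{i:y_i\in Q\}\ge D_d\,|Q|\min_Qk^d.
\]
Every vague limit point of $R^{-d}\sum_i\delta_{y_i}$ therefore dominates $D_dk^d\dd x$. This completes the proof of \eqref{eq:goal}. If the number of nodes is $(1+o(1))M_+(\beta)$, the total masses agree. The limit then equals $D_dk^d\dd x$ and no mass escapes, which proves (b).

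\paragraph{Step 5: Unrestricted weights}
Only the first inequality in (c) needs proof. Let $\|\cdot\|_*$ be the norm of the complex reproducing kernel Hilbert space of $\kappa_\tau^{1/2}$:
\[
\|f\|_*^2=(\sqrt2\,\tau)^{-d}\int e^{2\pi\beta|\xi|^2/R^2}|\hat f(\xi)|^2\dd\xi.
\]
By the product theorem of \citet{Aro50}, $|f|^2$ has norm at most $\|f\|_*^2$ in the space of $\kappa_\tau$. If $f\ne0$ vanishes at all nodes of $\mu$, then for any weights
\begin{equation}\label{eq:fool}
\|\mu-\rho_\beta\|\ge\|f\|_*^{-2}\int|f|^2\rho_\beta.
\end{equation}

Take finitely many cubes $Q$ whose enlargements $Q^+$ are disjoint and lie in $\{0<V<1\}$. Put $V_Q=\max_{Q^+}V$, and choose $k_Q',b>0$ with $k_Q'+2b<\min_{Q^+}k$. Let $\tilde\chi_Q$ have Fourier transform $\one_{B_{bR}}\hat\chi_Q$. By \eqref{eq:narrow}, $\|\tilde\chi_Q-\chi_Q\|_\infty$ is negligible.

Consider $f=\sum_Q\tilde\chi_Qp_Q$, where $p_Q$ is a trigonometric polynomial with period cell $Q^-$ and frequencies in $B_{k_Q'R/2}$. Write $|p_Q|$ for the Euclidean norm of its coefficients, so that $\|p_Q\|_\infty\le CR^{d/2}|p_Q|$. On $Q^-$, the difference $f-p_Q$ is at most a negligible multiple of $\max_{Q''}|p_{Q''}|$. Parseval's identity gives
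\[
\int|f|^2\rho_\beta\ge\sum_Qe^{-\beta V_Q-o(\beta)}|p_Q|^2.
\]
The spectrum of $\tilde\chi_Qp_Q$ lies in the ball of radius $(k_Q'+2b)R/2$, and $\pi(k_Q'+2b)^2/2<1-V_Q$. Hence, for some $c>0$ and all large $\beta$,
\[
\|f\|_*^2\le\sum_Qe^{\beta(1-V_Q-c)}|p_Q|^2.
\]
The right-hand side of \eqref{eq:fool} thus exceeds $e^{-\beta}$ for every nonzero choice of coefficients.

There are $(1+o(1))R^d|B_{1/2}|\sum_Q(k_Q')^d|Q^-|$ coefficients. If a rule has fewer nodes, some nonzero choice vanishes at all of them, and the error exceeds $e^{-\beta}$. Refining the cubes gives $\liminf M_\RR(\beta)/R^d\ge|B_{1/2}|\int k^d$. Together with \eqref{eq:goal}, this proves (c). \qed

\subsection{Proofs of Propositions~\ref{prop:explicit} and~\ref{prop:packing}}\label{app:explicit}

\begin{proof}[Proof of Proposition~\ref{prop:explicit}]
(a) Fix $n_0>0$. In standard coordinates, $\Lambda_{n_0}$ contains a multiple of $\ZZ^d$. Giving its points weight $1/\Theta(n_0)$ defines a pattern with error $1-n_0/\Theta(n_0)$.

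For the lower bound, take $f$ from \eqref{eq:magic} at $n_0$. We have $\hat f(0)\le1$ because $f\le G$, and $\Theta(n_0)>n_0$ by Poisson summation. Hence $1-f(0)>0$. Let $\omega$ be any nonnegative pattern with $n=n(\omega)>0$, and use the notation of \eqref{eq:parseval}. Split $G=(G-f)+f$ and keep only the diagonal terms of $G-f\ge0$. With $y$ running over the atoms in one period and $y'$ over all atoms,
\begin{align*}
a^2+S&=L^{-d}\sum_{y,y'}w_yw_{y'}G(y-y')\\
&\ge(1-f(0))L^{-d}\sum_yw_y^2+\sum_\xi\hat f(\xi)|\hat\omega(\xi)|^2
\ge a^2\Big(\frac{1-f(0)}n+\hat f(0)\Big).
\end{align*}
Minimizing over $a$ gives $\err(\omega)\ge1-n/(1-f(0)+n\hat f(0))$. This bound is convex and decreasing in $n$, so it also holds for $\varphi$. At $n=n_0$ it equals $1-n_0/\Theta(n_0)$.

(b) Fix $\varepsilon\in(0,1)$, and put $P=g\one_{\{g<\varepsilon\}}$ and $p=\int P$. Then $P*P\le G$ and $(P*P)(0)\le\varepsilon$. So \eqref{eq:trace} gives $a^2p^2\le n(\varepsilon a^2+S)$. Minimizing \eqref{eq:parseval} over $a$ again gives a convex decreasing bound,
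\[
\varphi(n)\ge1-\frac n{p^2+(1-\varepsilon)n}.
\]
Moreover $1-p\le\varepsilon^{-1/2}\int g^{3/2}=\varepsilon^{-1/2}(2\sqrt2/3)^{d/2}$, which tends to zero as $d\to\infty$. Together with Proposition~\ref{prop:phi}, this shows that $\varphi(n)\to1/(1+n)$ locally uniformly. The minimizers $N(u)$ lie in $[0,u^2]$, so they converge to the unique minimizer $(u-1)_+$ of $u^2/(1+n)+n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:packing}]
Take a lattice with minimal distance one and covolume $v$. Its dual has $v$ points per unit volume. By Poisson summation, giving these points weight $1/v$ defines a $1$-exact measure. Thus $D_d\le v$, and $\Delta_d\ge\Delta_d^{\rm lat}$.

The other direction follows the linear programming argument for designs \citep{Yud97}. Let $f$ be admissible in \eqref{eq:lp}, let $0<\theta<1$, and let $\chi\ge0$ be a nonzero function in $C_c^\infty((0,1)^d)$. Take $\omega$ attaining $A(L)$, and put $\omega_L=\chi(\cdot/L)\omega$. By Lemma~\ref{lem:alias}, $\hat\omega_L(\xi)=L^d\hat\chi(L\xi)+o(1)$ uniformly on $B_\theta$ as $L\to\infty$.

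Use $\hat f\ge0$, the Cauchy--Schwarz inequality on the diagonal terms, and $f\le0$ outside $B_1$. This gives
\begin{align*}
\theta^d\hat f(0)\,\frac{\hat\omega_L(0)^2}{A(L)}
&\le\iint\theta^d\hat f(\theta(x-y))\dd\omega_L(x)\dd\omega_L(y)
=\int f(\xi/\theta)|\hat\omega_L(\xi)|^2\dd\xi\\
&\le\int_{B_\theta}f(\xi/\theta)|\hat\omega_L(\xi)|^2\dd\xi
=L^d\Big(f(0)\int\chi^2+o(1)\Big).
\end{align*}
Let $L\to\infty$, then $\chi\to\one_{(0,1)^d}$ in $L^2$ and $\theta\to1$. We obtain $D_d\ge\hat f(0)/f(0)$, and hence $\Delta_d\le\Delta_d^{\rm LP}$.

Taking $f=\psi*\psi$, with even $\psi\in C_c^\infty(B_{1/2})$ approaching $\one_{B_{1/2}}$, shows that $\Delta_d^{\rm LP}\le1$. For $d=1$ we have $\Delta_1^{\rm lat}=1$. For $d=8$ and $d=24$, the lattice and linear programming bounds coincide by \citet{Via17} and \citet{CKMRV17}.
\end{proof}

\end{document}
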